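\documentclass[reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xo}{\mathcal{X}^{\circ}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BR}{\mathsf{BR}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiterX{\ip}[2]{\langle}{\rangle}{#1,#2}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}\;}

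\begin{document}

\title[A converse for dual averaging]{Learning evolutionarily stable states in nonatomic games:\\ a converse for dual averaging among memoryless dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With the standard regularizers, dual averaging converges to a globally evolutionarily stable state (GESS) whenever a population game has one.
We prove a converse for autonomous dynamics whose velocity is a locally Lipschitz function of the current state and the current payoffs.
With four or more strategies, all interior orbits of such dynamics stay interior and converge to the GESS, in every game with an interior GESS, if and only if the dynamics are a time change of dual averaging with a steep regularizer.
For any positively correlated dynamics in this class that are not a time change of dual averaging, we construct a game with polynomial payoffs and an interior GESS in which an open set of orbits stays forever in a small ball away from equilibrium.
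With three strategies both statements are false, by an example derived from a projective metric on the triangle.
We also give a quadratic game with four strategies whose interior GESS is missed, from suitable initial states, by fictitious play, the best reply dynamics, and their variants with small regularization weights.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A basic question of evolutionary game theory is whether the static notion of evolutionary stability predicts where a population will go.
Under pairwise random matching, several very different dynamics give the same answer.
An interior evolutionarily stable state attracts all interior orbits of the replicator dynamics, as shown by Hofbauer, Schuster and Sigmund \cite{HSS79}, and of the best reply and Brown--von Neumann--Nash (BNN) dynamics, as shown by Hofbauer \cite{Hof00}.
Such games are strictly monotone, and Hofbauer and Sandholm \cite{HS09} proved convergence for several families of dynamics in monotone games with nonlinear payoffs.
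When payoffs are nonlinear, however, a game can have an interior \emph{globally evolutionarily stable state} (GESS) and be far from monotone.

This distinction runs through the study of learning in nonatomic games by Hadikhanloo, Laraki, Mertikopoulos and Sorin \cite{HLMS21}.
Their results for dual averaging cover every game with a GESS \cite[Theorems 4.5 and 5.3]{HLMS21}.
Their results for fictitious play and the best reply dynamics require monotonicity or a potential \cite[Theorems 4.1--4.3, 5.1 and 5.2]{HLMS21}.
They also show that the two families are closely linked when payoffs are linear.
This leads us to ask which other dynamics share the guarantee of dual averaging.

We answer this question for all dynamics of the form $\dot x=V(x,F(x))$, where $F$ is the payoff field of the game and $V$ is locally Lipschitz.
With four or more strategies, the answer on the interior of the simplex is that, up to a change of speed, there are no others.
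We do not assume that $V$ is linear in payoffs, that it comes from a metric, or that it has a Lyapunov function.
The regularizer is recovered from convergence alone.

\para{Overview of the paper}
Games and dynamics are defined in Sections~\ref{sec:prelims} and~\ref{sec:dynamics}.
For dynamics of the above form, our main results are as follows.
\begin{enumerate}[label={\itshape\alph*\upshape)}]
\item
With at least four strategies, any positively correlated dynamics that are not a time change of dual averaging fail in some polynomial game with an interior GESS.
The failure affects an open set of orbits and their time averages, and it survives small perturbations of the game (Theorem~\ref{thm:trap}).
\item
With at least four strategies, convergence of all interior orbits in all games with an interior GESS characterizes the time changes of dual averaging with a steep regularizer.
Positive correlation need not be assumed here (Theorem~\ref{thm:main}).
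\item
Both statements are false with three strategies (Theorem~\ref{thm:three}).
\end{enumerate}
Fictitious play is outside this class, and Proposition~\ref{prop:FP} treats it by an explicit example.
Section~\ref{sec:extensions} draws consequences for monotone games, several populations and local stability.
In particular, with at least four strategies, no dynamics in our class converge both in all monotone games and in all games with an interior GESS.

\para{Earlier work}
The sufficiency half of the characterization is the familiar Bregman argument; see Mertikopoulos and Sandholm \cite{MS18} and Mertikopoulos and Zhou \cite{MZ19}.
The closest converse that we know is due to Alvarez, Bolte and Brahic \cite{ABB04}: a Riemannian metric is Hessian exactly when all the fields $x\mapsto x-p$ are gradients for it.
This identifies the gradient flows to which one particular Lyapunov argument applies, but it does not show that other dynamics fail to converge.
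Hofbauer and Sandholm \cite{HS09} showed by example that a non-integrable revision protocol can cycle in a monotone game.
Sandholm \cite{San10} proved that a \emph{regular} evolutionarily stable state is locally stable under the best reply, BNN and Smith dynamics.
The impossibility theorem of Hart and Mas-Colell \cite{HMC03} concerns games without any stability assumption.
Anagnostides et al.\ \cite{APPS26} recently showed that dual averaging itself can fail for smooth nonconcave potentials.

Our proofs use several classical ideas.
The passage from the absence of cycles to integrability is that of Carath\'eodory \cite{Car09}.
The form $\theta$ in Lemma~\ref{lem:hessian} is a standard device for linear families of integrable forms; see Cerveau \cite{Cer02}.
Closed curves with prescribed tangent directions go back to Fenchel \cite{Fen29} and underlie convex integration \cite{Gro86}.

\section{Preliminaries}
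\label{sec:prelims}

\subsection{Nonatomic games}
The states of a population with $A$ pure strategies form the unit simplex of $\R^{A}$.
To cover several populations at the same time, we let the state space be any compact convex set $\X\subset\R^{d}$.
We write $\Xo$ for its relative interior, $\T$ for the span of $\X-\X$, and $\Sph$ for the Euclidean unit sphere of $\T$.
We set $m=\dim\T$, so that $m=A-1$ for a single population.
Balls, open sets and derivatives in $\Xo$ are taken relative to its affine hull.
The orthogonal projection of $\pi\in\R^{d}$ on $\T$ is denoted by $\pi_{\T}$.

A \emph{game} is a continuous payoff field $F\colon\X\to\R^{d}$.
It is \emph{polynomial} if its components are polynomials, and \emph{monotone} if $\ip{F(x')-F(x)}{x'-x}\le0$ for all $x,x'\in\X$.
On the simplex, the polynomial games of degree at most $k$ are those obtained by random matching in groups of $k+1$ players.

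\subsection{Equilibria and evolutionary stability}
A state $p$ is an \emph{equilibrium} if $\ip{F(p)}{x-p}\le0$ for all $x\in\X$.
It is a GESS if
\begin{equation}
\label{eq:GESS}
\tag{GESS}
\ip{F(x)}{p-x}>0\quad\text{for all }x\in\X\setminus\{p\},
\end{equation}
in which case it is the only equilibrium.
We call $p$ an \emph{evolutionarily stable state} (ESS) if this inequality holds for all $x\neq p$ near $p$.
Our polynomial games will satisfy the stronger condition
\begin{equation}
\label{eq:strong}
\ip{F(x)}{p-x}\ge c\norm{p-x}^{2}\quad\text{for some $c>0$ and all }x\in\X.
\end{equation}
The next lemma allows us to design such games locally.

\begin{lemma}
\label{lem:extend}
Let $p\in\X$, let $K\subset\X$ be compact, and let $F_{0}\colon K\to\R^{d}$ be continuous with $\ip{F_{0}(x)}{p-x}>0$ on $K$.
Then $F_{0}$ is a uniform limit on $K$ of polynomial games satisfying \eqref{eq:strong}.
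\end{lemma}

\begin{proof}
Write $z=p-x$.
On $K$ we have $F_{0}=az+Sz$, where
\[
a=\frac{\ip{F_{0}}{z}}{\norm{z}^{2}}>0,
\qquad
S=\frac{F_{0}z^{\top}-zF_{0}^{\top}}{\norm{z}^{2}}=-S^{\top}.
\]
Fix $0<c<\min_{K}a$.
Approximate $\sqrt{a-c}$ on $K$ by a polynomial $q$, and $S$ by a skew-symmetric polynomial matrix $\tilde S$.
Then $F=(c+q^{2})z+\tilde Sz$ approximates $F_{0}$ on $K$, and $\ip{F}{z}\ge c\norm{z}^{2}$ everywhere.
\end{proof}

\section{Dynamics}
\label{sec:dynamics}

\subsection{Memoryless dynamics}
By \emph{memoryless dynamics} we mean a locally Lipschitz map $V\colon\Xo\times\R^{d}\to\T$.
Its \emph{orbits} in a game $F$ are the maximal forward solutions in $\Xo$ of
\begin{equation}
\label{eq:D}
\tag{D}
\dot x_{t}=V(x_{t},F(x_{t})).
\end{equation}
When we say that an orbit converges, we require it to be defined for all $t\ge0$.
This requirement is automatic if $V$ is locally Lipschitz up to the boundary of the simplex and never points outward, because then $\dot x_{i}\ge-Lx_{i}$ for some constant $L$.

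The dynamics are \emph{positively correlated} if
\begin{equation}
\label{eq:PC}
\tag{PC}
\ip{\pi}{V(x,\pi)}>0\quad\text{whenever $x\in\Xo$ and $\pi_{\T}\neq0$.}
\end{equation}

\subsection{Dual averaging}

\begin{definition}
\label{def:DA}
We say that $V$ is a \emph{time change of dual averaging} if
\begin{equation}
\label{eq:DA}
\tag{DA}
V(x,\pi)=\lambda(x,\pi)\,\nabla^{2}h(x)^{-1}\pi_{\T}
\end{equation}
for some positive function $\lambda$ and some \emph{regularizer} $h\in C^{2}(\Xo)$ with positive definite Hessian.
The regularizer is \emph{steep} if $\nabla h$ maps $\Xo$ onto $\T$.
\end{definition}

To explain the name, let $Q=(\nabla h)^{-1}$, so that $Q(y)$ maximizes $\ip{y}{x}-h(x)$.
With $y_{t}=\nabla h(x_{t})$, equation \eqref{eq:D} becomes $\dot y_{t}=\lambda F(x_{t})_{\T}$ and $x_{t}=Q(y_{t})$.
These are the dual averaging dynamics of \cite{HLMS21} with a constant learning rate, run on a different clock.
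Unlike \cite{HLMS21}, we allow $h$ to be unbounded.
Note that $\lambda$ is necessarily continuous where $\pi_{\T}\neq0$.

For $p\in\Xo$, the Bregman divergence $D_{p}(x)=h(p)-h(x)-\ip{\nabla h(x)}{p-x}$ has gradient $\nabla^{2}h(x)(x-p)$.
Hence, under \eqref{eq:DA},
\begin{equation}
\label{eq:Bregman}
\frac{d}{dt}D_{p}(x_{t})=-\lambda\,\ip{F(x_{t})}{p-x_{t}}.
\end{equation}
This identity only requires the Hessian to be invertible.

\begin{example}
The replicator dynamics satisfy \eqref{eq:DA} with the steep regularizer $\sum_{i}x_{i}\log x_{i}$.
On $\Xo$, the projection dynamics satisfy \eqref{eq:DA} with $\norm{x}^{2}/2$, which is not steep; their orbits can reach the boundary in finite time.
\end{example}

\begin{example}
\label{ex:BNN}
With $\hat\pi_{i}=\pi_{i}-\ip{\pi}{x}$, the BNN and Smith dynamics are respectively
\[
V_{i}=[\hat\pi_{i}]_{+}-x_{i}\sum\nolimits_{j}[\hat\pi_{j}]_{+},
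\qquad
V_{i}=\sum\nolimits_{j}x_{j}[\pi_{i}-\pi_{j}]_{+}-x_{i}\sum\nolimits_{j}[\pi_{j}-\pi_{i}]_{+}.
\]
Both satisfy \eqref{eq:PC}.
For $A\ge3$, neither satisfies \eqref{eq:DA}, because $V(x,\pi)$ and $V(x,-\pi)$ need not be collinear.
For BNN, take $\pi=(1,-1,0,\dots,0)$ at the barycenter.
For Smith, take $\pi=(1,0,\dots,0)$ at a state with $x_{2}\neq x_{3}$.
\end{example}

\subsection{Fictitious play and its variants}
Let $h$ be continuous and strictly convex on $\X$.
For $\eps\ge0$, let $\BR_{\eps h}(x)$ be the set of maximizers of $\ip{F(x)}{b}-\eps h(b)$ over $b\in\X$.
We will consider the processes
\begin{align}
\label{eq:FP}
\tag{FP}
\bar x_{n+1}-\bar x_{n}&\in\tfrac{1}{n+1}\bigl[\BR_{\eps_{n}h}(\bar x_{n})-\bar x_{n}\bigr],\qquad n\ge1,\\
\label{eq:BRD}
\tag{BRD}
\dot\mu_{t}&\in\BR_{\eps_{t}h}(\mu_{t})-\mu_{t}.
\end{align}
Zero weights give fictitious play and the best reply dynamics.
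Constant and vanishing weights give the regularized and vanishingly regularized variants studied in \cite{HLMS21}.

\section{Analysis and results with four or more strategies}
\label{sec:main}

Throughout this section $m\ge3$, which for a single population means $A\ge4$.

\begin{theorem}
\label{thm:trap}
Let $m\ge3$, and let $V$ be memoryless dynamics that satisfy \eqref{eq:PC} and are not a time change of dual averaging.
Then there are a state $p\in\Xo$, a polynomial game $F$ satisfying \eqref{eq:strong}, a closed ball $B\subset\Xo\setminus\{p\}$ and a nonempty open set $U\subset B$ with the following property.
In $F$, and in every game uniformly close enough to $F$, all orbits starting in $U$ remain in $B$ forever.
\end{theorem}

Since $B$ is convex, the time averages of these orbits also remain in $B$.

\begin{theorem}
\label{thm:main}
Let $m\ge3$.
For memoryless dynamics $V$, the following are equivalent:
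\begin{enumerate}[label={\upshape(\itshape\alph*\upshape)}]
\item In every polynomial game with an interior GESS, all orbits converge to the GESS.
\item In every game with an interior GESS, all orbits converge to the GESS.
\item $V$ is a time change of dual averaging with a steep regularizer.
\end{enumerate}
\end{theorem}

The proofs treat the payoff vector as a control.
At a state $x$, condition \eqref{eq:GESS} only confines it to the half-space $H_{p-x}$, where
\[
H_{z}=\{\pi\in\R^{d}:\ip{\pi}{z}>0\},\qquad z\in\T\setminus\{0\}.
\]
We show that this freedom produces small attracting cycles unless two conditions hold.
The direction of motion must depend linearly on payoffs, and the resulting matrix field must be integrable.

\subsection{Trapping points}
Let $p\in\Xo$.
We call $x_{0}\in\Xo\setminus\{p\}$ a \emph{trapping point for $p$} if, for every closed ball $B\subset\Xo\setminus\{p\}$ centered at $x_{0}$, there are $F$ and $U$ as in Theorem~\ref{thm:trap}.
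Trapping points will be obtained from Lemma~\ref{lem:extend} and the following standard fact.

\begin{lemma}
\label{lem:robust}
Let $\Gamma$ be an asymptotically stable periodic orbit of a vector field $W$ that is Lipschitz on a compact neighborhood $K$ of $\Gamma$.
There are an open set $U\supset\Gamma$ and $\delta>0$ such that, for every continuous field $W'$ with $\norm{W'-W}\le\delta$ on $K$, all solutions of $W'$ starting in $U$ remain in $K$.
\end{lemma}

\begin{proof}
Let $N_{r}$ be the closed $r$-neighborhood of $\Gamma$, and fix $R$ with $N_{2R}\subset K$.
Choose $r\in(0,R)$ and $\tau>0$ so that the solutions of $W$ from $N_{r}$ stay in $N_{R}$ and lie in $N_{r/2}$ at time $\tau$.
For small $\delta$, Gronwall's inequality keeps the corresponding solutions of $W'$ within $r/2$ of them on $[0,\tau]$.
These solutions thus stay in $K$ and are back in $N_{r}$ at time $\tau$, and we can iterate.
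\end{proof}

We call $V$ \emph{nondegenerate} if $V(x,\pi)\neq0$ whenever $\pi_{\T}\neq0$ and, for every $x\in\Xo$, the map
\[
\phi_{x}\colon\Sph\to\Sph,\qquad\phi_{x}(\pi)=V(x,\pi)/\norm{V(x,\pi)},
\]
is onto.
Condition \eqref{eq:PC} implies nondegeneracy, since it makes $\phi_{x}$ homotopic to the identity.
Both theorems rest on the following alternative, which we prove in the next two subsections.

\begin{proposition}
\label{prop:key}
If $m\ge3$ and $V$ is nondegenerate, then at least one of the following holds:
\begin{enumerate}[label={\upshape(\itshape\roman*\upshape)}]
\item Some $p\in\Xo$ is a limit of trapping points for $p$.
\item $V$ has the form \eqref{eq:DA}, where $\lambda>0$ and $h\in C^{2}(\Xo)$ has an invertible Hessian.
\end{enumerate}
\end{proposition}

\subsection{Linearity in payoffs}
Call $z\in\T\setminus\{0\}$ \emph{free at $x$} if $V(x,H_{z})$ lies in no closed linear half-space of $\T$.
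Equivalently, $0$ is interior to the convex hull of finitely many vectors of $V(x,H_{z})$.
In particular, this is an open condition on $x$.
A \emph{regular point} of $\phi_{x}$ is a point where $\phi_{x}$ is differentiable with an invertible derivative.

\begin{lemma}
\label{lem:free}
If $V$ is nondegenerate and some $z$ is free at some state, then alternative \textup{(}i\textup{)} holds.
\end{lemma}

\begin{proof}
Suppose first that $z$ is free at $x_{0}$ and that $H_{z}$ contains a regular point of $\phi_{x_{0}}$.
We claim that $x_{0}$ is a trapping point for every $p=x_{0}+sz\in\Xo$ with $s>0$.

Lemma~\ref{lem:cycle} in the appendix gives a locally Lipschitz map $\Pi$ from an open subset of $\T$ to $H_{z}$ such that $W(\xi)=V(x_{0},\Pi(\xi))$ has an asymptotically stable periodic orbit.
Take $K$, $U$ and $\delta$ as in Lemma~\ref{lem:robust}, and set $F_{0}(x_{0}+\rho\xi)=\Pi(\xi)$ for $\xi\in K$.
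For small $\rho>0$, the set $x_{0}+\rho K$ lies in the prescribed ball, and on $K$ we have
\[
\ip{\Pi(\xi)}{sz-\rho\xi}>0,
\qquad
\norm{V(x_{0}+\rho\xi,\Pi(\xi))-W(\xi)}\le\delta/2.
\]
In a game $F$, the rescaled orbit $\xi_{t}=(x_{\rho t}-x_{0})/\rho$ follows the field $V(x_{0}+\rho\xi,F(x_{0}+\rho\xi))$.
If $F$ is close enough to $F_{0}$, this field is within $\delta$ of $W$ on $K$, so the orbits from $x_{0}+\rho U$ stay in $x_{0}+\rho K$.
Lemma~\ref{lem:extend} now proves the claim.

Next, suppose that $H_{z}$ contains no regular point of $\phi_{x}$.
The map $\phi_{x}$ is Lipschitz, so by Rademacher's theorem and the area formula it sends its non-regular points, as well as the equator $\Sph\cap z^{\perp}$, to a null set.
Since it is onto, the regular points in $H_{-z}$ have an image of full measure.
Thus $-z$ is free at $x$, and $H_{-z}$ contains a regular point.

Finally, by openness, $z$ is free along some open segment $I\subset\Xo$ parallel to $z$.
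If $H_{z}$ contains a regular point of $\phi_{x}$ for a dense set of $x\in I$, the claim gives (\emph{i}) for any $p\in I$.
Otherwise, the claim applies to $-z$ along a whole open subsegment, and gives (\emph{i}) for any $p$ in it.
\end{proof}

To handle the remaining case, we use two classical results.
By the Borsuk--Ulam theorem, the image of an odd continuous map from the unit sphere of a $k$-dimensional space to $\Sph$ spans at least $k$ dimensions; if it spans exactly $k$, it is the whole unit sphere of its span.
By the fundamental theorem of projective geometry \cite[Chap.~II]{Art57}, a bijection of a real projective space of dimension at least two that maps lines onto lines is induced by a linear isomorphism.

\begin{lemma}
\label{lem:linear}
Suppose that $V$ is nondegenerate and that no $z$ is free at any state.
Then $V(x,\pi)$ is a positive multiple of $M(x)\pi_{\T}$, where $M(x)\colon\T\to\T$ is linear, invertible, and locally Lipschitz in $x$.
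\end{lemma}

\begin{proof}
Fix $x$, and write $f=V(x,\cdot)$ and $\phi=\phi_{x}$.

\para{Step 1: subspaces go to subspaces}
For each $z\in\Sph$, there is $n\in\Sph$ with $\ip{f}{n}\ge0$ on the closure of $H_{z}$.
If $n'$ has the same property for $-z$, the closed hemispheres centered at $n$ and $n'$ cover $\phi(\Sph)=\Sph$, so $n'=-n$.
Hence $n=n(z)$ is unique and odd in $z$.
It is continuous because its graph is closed.
We thus have
\begin{equation}
\label{eq:signs}
\ip{\pi}{z}\ge0\implies\ip{f(\pi)}{n(z)}\ge0,
\qquad
\ip{\pi}{z}=0\implies\ip{f(\pi)}{n(z)}=0.
\end{equation}

By the Borsuk--Ulam theorem, $n(\Sph)$ spans $\T$, so $f(\pi)=0$ if $\pi_{\T}=0$.
If $\pi_{\T}\neq0$, then $n(\Sph\cap\pi^{\perp})$ spans at least $m-1$ dimensions and is orthogonal to $f(\pi)$.
The line $\R f(\pi)$ therefore depends only on $\R\pi_{\T}$.
For any $z$ such that $n(z)$ is not orthogonal to this line, \eqref{eq:signs} shows that $\ip{f(\pi)}{n(z)}$ has the sign of $\ip{\pi}{z}$.
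It follows that $\phi$ is odd and that $f(\pi)$ is a positive multiple of $\phi(\pi_{\T}/\norm{\pi_{\T}})$.

Now let $L\subset\T$ be a subspace of dimension $k$.
The sets $\phi(\Sph\cap L)$ and $n(\Sph\cap L^{\perp})$ are orthogonal, and they span at least $k$ and $m-k$ dimensions respectively.
So $\phi(\Sph\cap L)$ is the unit sphere of a $k$-dimensional subspace.
In other words, $\phi$ induces a continuous self-map $\Phi$ of the projective space of $\T$ that sends every projective subspace onto one of the same dimension.

\para{Step 2: $\Phi$ is injective}
Suppose that $\Phi(a)=\Phi(b)$ with $a\neq b$.
Since $m\ge3$, there is a projective plane $E$ containing the line $ab$.
Choose $c\in E$ with $\Phi(c)\notin\Phi(ab)$.
The lines $ac$ and $bc$ are mapped onto the same line $\ell$.
The set $O=\{e\in E:\Phi(e)\notin\ell\}$ is nonempty, open in $E$, and disjoint from $ac\cup bc$.

Given $v\in bc\setminus\{c\}$, join $v$ to a point of $O$, and let $u\neq c$ be the point where this line meets $ac$.
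For all $v'\in bc$ near $v$, the line $uv'$ still meets $O$.
This forces $\Phi(v')=\Phi(u)$, since otherwise $uv'$ would be mapped onto $\ell$.
Thus $\Phi$ is locally constant on the connected set $bc\setminus\{c\}$, which contradicts $\Phi(bc)=\ell$.

\para{Step 3: conclusion}
The bijection $\Phi$ is induced by a linear isomorphism $M$, so $\phi(\pi)=\pm M\pi/\norm{M\pi}$.
The sign is constant because $\Sph$ is connected, and we absorb it in $M$.
Let $e_{1},\dots,e_{m}$ be a basis of $\T$ with sum $e$, and normalize $M=M(x)$ by $M(x)e=V(x,e)$.
Then $M(x)e_{i}=c_{i}(x)V(x,e_{i})$, where the $c_{i}$ solve the nonsingular system $\sum_{i}c_{i}V(x,e_{i})=V(x,e)$.
Hence $M$ is locally Lipschitz.
\end{proof}

\subsection{Integrability}
Assume now the conclusion of Lemma~\ref{lem:linear}, and let $G=M^{-1}$.
The payoff vector $G(x)v$ moves the state in the direction $v$.
It is compatible with \eqref{eq:GESS} exactly when the $1$-form
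\[
\alpha_{p}(x)[v]=\ip{G(x)v}{p-x}
\]
is positive on $v$.

\begin{lemma}
\label{lem:contact}
Let $p\in\Xo$.
If $G$ is differentiable at $x_{0}$ and $(\alpha_{p}\wedge d\alpha_{p})(x_{0})\neq0$, then $x_{0}$ is a trapping point for $p$.
\end{lemma}

\begin{proof}
Write $\alpha_{p}(x_{0}+a)[b]=\alpha_{p}(x_{0})[b]+L(a,b)+o(\norm{a})\norm{b}$ with $L$ bilinear.
By assumption, there are $u,v\in\ker\alpha_{p}(x_{0})$ with $L(u,v)-L(v,u)=2$, and $w$ with $\alpha_{p}(x_{0})[w]=1$.
Put $c(t)=u\cos t+v\sin t$.
The function $L(c,\dot c)$ has mean $1$, so $\psi(t)=\int_{0}^{t}(1-L(c,\dot c))$ is $2\pi$-periodic.
The curve $\gamma=x_{0}+\rho c+\rho^{2}\psi w$ is smooth, simple and closed, and uniformly in $t$,
\[
\alpha_{p}(\gamma)[\dot\gamma]=\rho^{2}\bigl(\dot\psi+L(c,\dot c)\bigr)+o(\rho^{2})=\rho^{2}+o(\rho^{2}).
\]
Fix $\rho>0$ so small that this is positive and $\gamma$ lies inside the prescribed ball.

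In a tubular neighborhood of $\gamma$, choose a smooth field $W$ for which $\gamma$ is an asymptotically stable periodic orbit, and let $F_{0}=GW$.
Near $\gamma$, we have $\ip{F_{0}(x)}{p-x}=\alpha_{p}(x)[W(x)]>0$.
Moreover, $V(x,F_{0}(x))$ is a positive multiple of $W(x)$, so $\gamma$ is asymptotically stable for this field too.
We conclude by Lemmas~\ref{lem:robust} and~\ref{lem:extend}.
\end{proof}

\begin{lemma}
\label{lem:hessian}
Suppose that, for almost every $x\in\Xo$, we have $(\alpha_{p}\wedge d\alpha_{p})(x)=0$ for all $p$.
Then $G=e^{g}\,\nabla^{2}h$ for some locally Lipschitz function $g$ and some $h\in C^{2}(\Xo)$.
\end{lemma}

\begin{proof}
Use coordinates in an orthonormal basis $(e_{i})$ of $\T$.
The forms $\omega^{i}[v]=\ip{Gv}{e_{i}}$ are a locally Lipschitz coframe.
With $z=p-x$, we have
\[
\alpha_{p}=\sum\nolimits_{i}z_{i}\,\omega^{i},
\qquad
d\alpha_{p}=\sum\nolimits_{i}z_{i}\,d\omega^{i}-\sigma,
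\qquad
\sigma(u,v)=\ip{u}{Gv}-\ip{v}{Gu}.
\]
Fix a point $x$ where $G$ is differentiable and the hypothesis holds, and let $u,v\in\T$ be independent.
Since $m\ge3$, there are vectors $z\neq0$ orthogonal to $Gu$ and $Gv$.
For each of them, $u$ and $v$ lie in the kernel of $\alpha_{p}(x)\neq0$, so $d\alpha_{p}(u,v)=0$.
Comparing $z$ with $-z$ gives
\[
\sigma(u,v)=0
\qquad\text{and}\qquad
\sum\nolimits_{i}z_{i}\,d\omega^{i}(u,v)=0.
\]
The first identity says that $G$ is symmetric, at almost every point and hence everywhere.
The second says that $b(u,v)=G^{-1}\sum_{i}d\omega^{i}(u,v)\,e_{i}$ lies in the span of $u$ and $v$.

For $u\neq0$, the map $b(u,\cdot)$ therefore preserves every line of $\T/\R u$.
So it acts there as a scalar, namely $\theta(u)=\operatorname{tr}b(u,\cdot)/(m-1)$.
By antisymmetry, $b(u,v)-\theta(u)v+\theta(v)u$ lies in $\R u\cap\R v=\{0\}$.
We have found a measurable, locally bounded $1$-form $\theta$ such that
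\begin{equation}
\label{eq:theta}
d\omega^{i}=\theta\wedge\omega^{i}\quad\text{almost everywhere, for all }i.
\end{equation}

We claim that $\theta$ is closed in the sense of distributions.
For a compactly supported Lipschitz $(m-3)$-form $\beta$, equation \eqref{eq:theta} and $\theta\wedge\theta=0$ give
\[
\int\theta\wedge d(\omega^{i}\wedge\beta)=-\int\theta\wedge\omega^{i}\wedge d\beta=-\int d\omega^{i}\wedge d\beta=0,
\]
where the last equality follows from Stokes' theorem after mollification.
Since $m-2\ge1$, every smooth compactly supported $(m-2)$-form can be written as $\sum_{i}\omega^{i}\wedge\beta_{i}$ with such forms $\beta_{i}$.
This proves the claim.

As $\Xo$ is convex, Poincar\'e's lemma gives $\theta=dg$, and $g$ is locally Lipschitz because $\theta$ is locally bounded.
By \eqref{eq:theta}, the forms $e^{-g}\omega^{i}$ are closed, so $e^{-g}G$ is the Jacobian of a $C^{1}$ map.
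This Jacobian is symmetric, so the map is a gradient.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Suppose that (\emph{i}) fails.
By Lemmas~\ref{lem:free} and~\ref{lem:linear}, the field $G$ is defined and locally Lipschitz.
Let $E$ be the set of points $x$ where $G$ is differentiable and the polynomial map $p\mapsto(\alpha_{p}\wedge d\alpha_{p})(x)$ is not identically zero.
For $x\in E$, this map vanishes only on a null set.
By Fubini's theorem and Lemma~\ref{lem:contact}, almost every $p\in\Xo$ has almost every $x\in E$ as a trapping point.
If $E$ had positive measure, we could choose such a $p$ among its density points, and (\emph{i}) would hold.
Thus $E$ is null, and Lemma~\ref{lem:hessian} gives (\emph{ii}).
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Under \eqref{eq:PC}, $V$ is nondegenerate, and the Hessian in alternative (\emph{ii}) would be positive definite.
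This is excluded by hypothesis, so a trapping point exists.
\end{proof}

For Theorem~\ref{thm:main}, we must also deduce nondegeneracy and steepness from convergence.
The first is a classical index argument; cf.\ Krasnosel'ski\u{\i} and Zabre\u{\i}ko \cite{KZ84}.

\begin{lemma}
\label{lem:degree}
Condition \textup{(}a\textup{)} of Theorem~\ref{thm:main} implies that $V$ is nondegenerate.
\end{lemma}

\begin{proof}
Suppose that $V(x_{0},\pi)=0$ with $\pi_{\T}\neq0$.
For small $s>0$, the state $p=x_{0}+s\pi_{\T}$ is an interior GESS of $F(x)=(p-x)/s+\pi-\pi_{\T}$.
Since $F(x_{0})=\pi$, the state $x_{0}\neq p$ is stationary, contrary to (\emph{a}).

Now fix $p\in\Xo$, and let $\Theta_{t}$ be the semiflow of $W(x)=V(x,p-x)$.
All its orbits converge to $p$.
Let $N\subset\Xo$ be a closed ball centered at $p$.
By compactness, there is $\tau$ such that each orbit from $N$ is in $N$ at some time in $[1,\tau]$.
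These orbits therefore stay in the compact set $C=\Theta_{[0,\tau]}(N)$.
Choose a compact convex set $D\subset\Xo$ containing $C$ in its interior.
By compactness again, $\Theta_{t_{1}}(\partial D)\subset C$ for some $t_{1}>0$.

No point of $\partial D$ is stationary or periodic.
Thus $(\Theta_{t}(x)-x)/t$ is a nonvanishing homotopy on $\partial D$ from $W$ to $(\Theta_{t_{1}}(x)-x)/t_{1}$, and the latter field is linearly homotopic to $p-x$.
So $W$ has nonzero degree on $\partial D$, and hence on small spheres around its only zero $p$.
This means that $e\mapsto V(p-re,re)$ has nonzero degree on $\Sph$ for small $r>0$.
By the first paragraph, we can deform this map into $e\mapsto V(x,e)$, for any $x\in\Xo$, without meeting a zero.
Therefore $\phi_{x}$ has nonzero degree and is onto.
\end{proof}

\begin{lemma}
\label{lem:steep}
If a time change of dual averaging satisfies condition \textup{(}a\textup{)} of Theorem~\ref{thm:main}, then its regularizer is steep.
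\end{lemma}

\begin{proof}
Suppose that the open set $Y=\nabla h(\Xo)$ is not all of $\T$.
Take an open ball in $Y$ whose boundary contains a point $y_{1}\notin Y$, and let $\nu$ be its outer normal at $y_{1}$.
The conjugate $h^{*}(y)=\sup_{x\in\Xo}\{\ip{y}{x}-h(x)\}$ is finite and convex on $\T$, its subgradients lie in $\X$, and $Q(y)\in\partial h^{*}(y)$ for $y\in Y$.

Choose $\pi\in\T$ with $\ip{\pi}{\nu}>0$ such that $\ip{\pi}{\cdot}$ has a unique minimizer $x_{0}$ on $\partial h^{*}(y_{1})$, and $x_{0}$ does not maximize $\ip{\pi}{\cdot}$ on $\X$.
If $\partial h^{*}(y_{1})$ has more than one point, almost every $\pi$ in the half-space will do.
If it is a singleton, such a $\pi$ exists because a normal cone of $\X$ in $\T$ is closed and contains no line, so it contains no open half-space.
There are then $p\in\Xo$ and a compact neighborhood $K$ of $x_{0}$ in $\X$ with $\ip{\pi}{p-x}>0$ on $K$.

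For small $\delta\in(0,\norm{\pi})$, the truncated cone
\[
C_{\delta}=\{y_{1}-sw:\ 0<s\le\delta,\ w\in\T,\ \norm{w-\pi}\le\delta\}
\]
lies in $Y$ and satisfies $Q(C_{\delta})\subset K$.
Indeed, let $s_{k}\downarrow0$, $w_{k}\to\pi$ and $x_{k}=Q(y_{1}-s_{k}w_{k})$.
Monotonicity of $\partial h^{*}$ gives $\ip{w_{k}}{x_{k}-x_{0}}\le0$, and all limit points of $x_{k}$ lie in $\partial h^{*}(y_{1})$, so $x_{k}\to x_{0}$.

By Lemma~\ref{lem:extend}, there is a polynomial game $F$ with GESS $p$ and $\norm{F-\pi}\le\delta$ on $K$.
For $0<s<\delta/2$, solve $\dot y=-F(Q(y))_{\T}$ from $y_{1}-s\pi$.
While the solution is in $C_{\delta}$, it has the form $y_{1}-(s+t)w$ with $\norm{w-\pi}<\delta$.
Hence it stays in $C_{\delta}$ for $t\le\delta/2$.
Letting $s\to0$ along a subsequence, the Arzel\`a--Ascoli theorem gives a solution in $C_{\delta}$ on $(0,\delta/2]$ that tends to $y_{1}$ as $t\to0$.
Reverse time and apply $Q$.
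The resulting curve stays in $K$, leaves every compact subset of $\Xo$, and is an orbit of \eqref{eq:D} after reparametrization.
Since $p\notin K$, this contradicts (\emph{a}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (\emph{b}) implies (\emph{a}).

Assume (\emph{a}).
Then there are no trapping points, so Lemma~\ref{lem:degree} and Proposition~\ref{prop:key} give \eqref{eq:DA} with an invertible Hessian.
In the game $F(x)=p-x$, every orbit converges to $p$, and $D_{p}$ is nonincreasing by \eqref{eq:Bregman}.
Hence $D_{p}(x)\ge D_{p}(p)=0$ for all $p,x\in\Xo$.
So $h$ is convex and its Hessian is positive definite.
Lemma~\ref{lem:steep} completes the proof of (\emph{c}).

Assume (\emph{c}), and let $p$ be an interior GESS.
If $N\subset\Xo$ is the closed ball of radius $r$ around $p$, convexity gives
\[
D_{p}(x)\ge r\norm{\nabla h(x)}+h(p)-\max\nolimits_{N}h.
\]
Since $\nabla h$ is a homeomorphism onto $\T$, the sublevel sets of $D_{p}$ are compact subsets of $\Xo$.
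The right-hand side of \eqref{eq:Bregman} is a continuous function of the state and is negative away from $p$.
So every orbit is defined for all $t\ge0$ and converges to $p$.
\end{proof}

\section{Analysis and results for three strategies and for fictitious play}
\label{sec:examples}

\subsection{Three strategies}
With two strategies, Theorem~\ref{thm:main} holds trivially: condition (\emph{a}) forces $V$ to point toward the better strategy, which makes it a time change of the replicator dynamics.
The case of three strategies is the only exception.

\begin{theorem}
\label{thm:three}
For $A=3$, there are memoryless dynamics that satisfy \eqref{eq:PC} and are not a time change of dual averaging, but whose orbits all converge to the GESS in every game with an interior GESS.
\end{theorem}

The Bregman divergence will be replaced by the distance
\[
\varrho(p,x)=\sum_{i=1}^{3}\norm*{\frac{x}{x_{i}}-\frac{p}{p_{i}}},\qquad p,x\in\Xo.
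\]
Each term is a Euclidean distance in a projective chart, so straight lines are geodesics of $\varrho$.
Metrics with this property are the subject of Hilbert's fourth problem \cite{Pog79}.

\begin{proof}
The derivative of $x\mapsto x/x_{i}$ is $L_{i}v=(x_{i}v-v_{i}x)/x_{i}^{2}$, which is injective on $\T$.
Define the norm $N_{x}(v)=\sum_{i}\norm{L_{i}v}$ on $\T$, and let $g_{x}$ be the gradient of $N_{x}^{2}/2$.
With $J$ a rotation of the plane $\T$ by a right angle, set
\[
V(x,\pi)=J^{-1}g_{x}(J\pi_{\T}).
\]
The map $g_{x}(v)$ is smooth in $(x,v)$ for $v\neq0$ and homogeneous of degree one in $v$, so $V$ is locally Lipschitz.
Also $\ip{\pi}{V(x,\pi)}=N_{x}(J\pi_{\T})^{2}$, which gives \eqref{eq:PC}.

\para{Convergence}
Write $\det(a,b)=\ip{Ja}{b}$.
For independent $a,b\in\T$, the Cauchy--Schwarz inequality gives $\lvert\ip{g_{x}(a)}{b}\rvert<N_{x}(a)N_{x}(b)$.
By the Binet--Cauchy identity,
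\begin{equation}
\label{eq:det}
\det(g_{x}(a),g_{x}(b))\det(a,b)
=N_{x}(a)^{2}N_{x}(b)^{2}-\ip{g_{x}(a)}{b}\ip{g_{x}(b)}{a}>0.
\end{equation}
Let $p$ be an interior GESS of $F$, and let $z=p-x\neq0$.
Since $p/p_{i}-x/x_{i}=(x_{i}/p_{i})L_{i}z$, along an orbit we have
\[
\frac{d}{dt}\varrho(p,x)
=-\sum_{i}\frac{\ip{L_{i}z}{L_{i}\dot x}}{\norm{L_{i}z}}
=-\frac{\ip{g_{x}(z)}{\dot x}}{N_{x}(z)}
=-\frac{\det\bigl(g_{x}(z),g_{x}(JF(x)_{\T})\bigr)}{N_{x}(z)}.
\]
This is negative by \eqref{eq:det}, because $\det(z,JF(x)_{\T})=\ip{F(x)}{z}>0$.
The sublevel sets of $\varrho(p,\cdot)$ are compact subsets of $\Xo$, so every orbit converges to $p$.

\para{Nonlinearity}
At the barycenter, $N_{x}(v)=3\sum_{i}(\norm{v}^{2}+3v_{i}^{2})^{1/2}$.
This is invariant under permutations, so $g_{x}(v)$ is parallel to $v$ on the three axes of symmetry.
If \eqref{eq:DA} held, $g_{x}(v)$ would be a positive multiple of $Mv$ for a linear map $M$.
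Having three distinct eigendirections in the plane, $M$ would be scalar, and $N_{x}$ would be constant on circles.
But $N_{x}(v)/(3\norm{v})$ equals $\sqrt3+\sqrt6$ at $(2,-1,-1)$ and $1+\sqrt{10}$ at $(0,1,-1)$, and these numbers differ.
\end{proof}

\subsection{Fictitious play}
A game with linear payoffs and an interior GESS is strictly monotone, so the results of \cite{HLMS21} on fictitious play apply to it.
We now show that they do not extend to quadratic payoffs.
The example adds a fourth strategy to a Rock--Paper--Scissors game in which best replies cycle.
This cycle was studied by Gaunersdorfer and Hofbauer \cite{GH95}, and Viossat \cite{Vio08} used a fourth strategy in a similar way in matrix games.

Let $A=4$ and write $x=(x',x_{4})$.
Let $(Rx')_{i}=x_{i-1}-2x_{i+1}$, with indices taken cyclically in $\{1,2,3\}$.
Set $p=(\frac16,\frac16,\frac16,\frac12)$, $z=p-x$, $\kappa=\frac1{72}$, and
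\begin{equation}
\label{eq:game}
F(x)=\kappa z+\bigl(z_{4}\,u(x),\,-\ip{u(x)}{z'}\bigr),
\qquad
u(x)=Rx'+2\kappa x'.
\end{equation}
Then $\ip{F(x)}{p-x}=\kappa\norm{p-x}^{2}$, so $p$ is an interior GESS.

\begin{proposition}
\label{prop:FP}
For every continuous strictly convex $h$ on $\X$, there is $\bar\eps>0$ with the following property.
In the game \eqref{eq:game}, every solution of \eqref{eq:FP} or \eqref{eq:BRD} that has weights in $[0,\bar\eps]$ and starts at one of the first three pure strategies keeps its fourth coordinate at most $1/4$ forever.
\end{proposition}

\begin{proof}
Let $w(x)=\max_{i}(Rx')_{i}$ and $C_{\delta}=\{x\in\X:x_{4}\le\delta,\ w(x)\ge-\delta\}$.
The initial state lies in $C_{0}$.
On the face $x_{4}=0$, with $q=x_{1}x_{2}+x_{2}x_{3}+x_{3}x_{1}$, we compute
\[
F_{i}=\tfrac12(Rx')_{i}+\tfrac{\kappa}{6}\quad(i\le3),
\qquad
F_{4}=\tfrac16-q+2\kappa\norm{x'}^{2}+\tfrac{\kappa}{6}.
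\]
If $s\ge1/3$ is the largest coordinate of $x\in C_{0}$, then $q\ge s(1-s)$ and $w\ge\max\{0,3s-2\}$.
Hence $w/2+q\ge2/9$.
So on $C_{0}$, strategy $4$ trails the best payoff by at least $\frac29-\frac16-2\kappa=\frac1{36}$.
Fix $\delta\in(0,1/4)$ such that it trails by at least $1/72$ on $C_{\delta}$.

\para{Zero weights}
Let $x\in C_{\delta}$ with $x_{4}=0$, and let $b$ be a best reply to $x$.
The coordinates of $Rx'$ sum to $-1$ and $w>-1/3$, so the maximizing indices form a set $\{i\}$ or $\{i-1,i\}$.
This set supports $b$, and in both cases $(Rb')_{i}\ge0$.
Hence $w(x+\gamma(b-x))\ge(1-\gamma)w(x)$ for $\gamma\in[0,1]$, so fictitious play never leaves $C_{0}$.
Likewise, a solution of the best reply dynamics in $C_{\delta}\cap\{x_{4}=0\}$ satisfies
\begin{equation}
\label{eq:w}
\dot w\ge-w\quad\text{almost everywhere.}
\end{equation}

\para{Small weights}
A regularized reply $b$ is within $\bar\eps(\max h-\min h)$ of the best payoff.
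At states in $C_{\delta}$, it therefore has $b_{4}\le72\,\bar\eps(\max h-\min h)$.
The same bound holds for the fourth coordinate of the process, up to and including its exit from $C_{\delta}$.
So for small $\bar\eps$, an exit can only occur through $w=-\delta$.

Suppose that exits occur for a sequence $\bar\eps\to0$.
Interpolate \eqref{eq:FP} linearly, giving step $n$ the duration $1/(n+1)$.
The paths are uniformly Lipschitz, and the best reply correspondence has a closed graph and convex values.
Hence, when the weights (and any step sizes) tend to zero, their uniform limits solve the best reply dynamics \cite[Sec.~1.4]{AC84}.

If the exit times are bounded along a subsequence, a limit is a finite fictitious play sequence, or a best reply path in $C_{\delta}\cap\{x_{4}=0\}$, going from $C_{0}$ to $\{w\le-\delta\}$.
We have just excluded both.
Otherwise, take a limit on the last unit of time before the exit.
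This gives a best reply path in $C_{\delta}\cap\{x_{4}=0\}$ that ends at $w=-\delta$.
But by \eqref{eq:w}, its final value is at least $-\delta/e$, a contradiction.
\end{proof}

\section{Extensions and concluding remarks}
\label{sec:extensions}

\subsection{Monotone games}
The best reply dynamics converge in all smooth monotone games, and dual averaging converges in all games with a GESS.
Memoryless dynamics cannot combine the two guarantees when $m\ge3$.

\begin{corollary}
Let $m\ge3$.
If $V$ satisfies condition \textup{(}a\textup{)} of Theorem~\ref{thm:main}, then there is a monotone game with affine payoffs in which some orbit has no equilibrium among its limit points.
\end{corollary}

\begin{proof}
Let $F(x)=S(p-x)$, with $p\in\Xo$ and $S\neq0$ skew-symmetric on $\T$.
If $q$ is an equilibrium, then $\ip{F(q)}{p-q}=0$ shows that the interior point $p$ maximizes $\ip{F(q)}{\cdot}$ on $\X$.
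Thus $F(q)=0$ and $F(x)=S(q-x)$.
By Theorem~\ref{thm:main} and \eqref{eq:Bregman}, $D_{q}$ is conserved for every interior equilibrium $q$.
An orbit starting outside equilibrium stays in a compact level set of $D_{p}$ in $\Xo$.
It cannot accumulate at an equilibrium $q$ in this set, since $D_{q}$ is a positive constant along it.
\end{proof}

\subsection{Several populations}
Let $\X=\prod_{i}\X_{i}$ be a product of at least two simplices of positive dimension.
Call $V$ \emph{uncoupled} if its $i$-th block depends only on $(x_{i},\pi_{i})$.
In this case even the time change disappears.

\begin{corollary}
Let $m\ge3$ and let $V$ be uncoupled.
Then $V$ satisfies the conditions of Theorem~\ref{thm:main} if and only if each population follows \eqref{eq:DA} with $\lambda\equiv1$ and its own steep regularizer.
\end{corollary}

\begin{proof}
Sufficiency follows by adding the regularizers.
Conversely, assume (\emph{c}).
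Since $V_{j}(x_{j},0)=0$, a payoff vector supported on block $i$ moves only population $i$.
So $\nabla^{2}h$ is block diagonal, and $h=\sum_{i}h_{i}(x_{i})$ with each $h_{i}$ steep.
Whenever $\pi_{i}$ is not a constant vector, $\lambda(x,\pi)$ is then a function $\lambda_{i}(x_{i},\pi_{i})$ of block $i$ alone.
The identities $\lambda_{i}(x_{i},\pi_{i})=\lambda_{j}(x_{j},\pi_{j})$ for $i\neq j$ force all these functions to equal one constant, which we absorb in $h$.
\end{proof}

\subsection{Local stability}
Call $V$ \emph{scale-free} if $V(x,c\pi)$ is a positive multiple of $V(x,\pi)$ for all $c>0$.
For such dynamics, the local stability result of \cite{HLMS21} also has a converse.

\begin{theorem}
\label{thm:local}
Let $m\ge3$, and let $V$ be scale-free memoryless dynamics satisfying \eqref{eq:PC}.
Then every interior ESS of every $C^{\infty}$ game is asymptotically stable if and only if $V$ is a time change of dual averaging.
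\end{theorem}

\begin{proof}
Sufficiency follows from \eqref{eq:Bregman}.
If $V$ is not a time change of dual averaging, Proposition~\ref{prop:key} gives $p\in\Xo$ and trapping points $x_{k}\to p$.
After passing to a subsequence, choose closed balls $B_{k}$ centered at $x_{k}$ whose doubles are disjoint and lie in $\Xo\setminus\{p\}$.
Let $F_{k}$ be a polynomial game with GESS $p$ that has an orbit confined to $B_{k}$.

Choose smooth functions $\chi_{k}\ge0$, positive on $B_{k}$ and supported in its double.
Choose also a smooth $\psi\ge0$ whose zero set is the closed set $\{p\}\cup\bigcup_{k}B_{k}$.
If $c_{k}>0$ tends to zero fast enough, then
\[
F(x)=\psi(x)(p-x)+\sum\nolimits_{k}c_{k}\chi_{k}(x)F_{k}(x)
\]
is a $C^{\infty}$ game with GESS $p$.
On $B_{k}$ it is a positive multiple of $F_{k}$, so it too has an orbit confined to $B_{k}$.
These balls accumulate at $p$, so $p$ attracts no neighborhood of itself.
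\end{proof}

By Example~\ref{ex:BNN}, the regularity assumption of Sandholm \cite{San10} therefore cannot be dropped for the BNN and Smith dynamics in smooth games with four or more strategies, even at an interior GESS.

\subsection{Scope}
The degree of the game in Theorem~\ref{thm:trap} depends on $V$, and our proof gives no uniform bound on it.
The characterization does not cover dynamics with auxiliary state variables or explicit time dependence, such as dual averaging with a variable learning rate.
Finally, we have not classified the exceptional dynamics that exist with three strategies.

\appendix

\section{Attracting cycles with prescribed directions}
\label{app:cycle}

This appendix supplies the cycle used in Lemma~\ref{lem:free}.
A game assigns a single payoff vector to each state, so the closed curve that we construct must have no self-intersections.

\begin{lemma}
\label{lem:cycle}
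Let $m\ge3$ and let $V$ be nondegenerate.
Suppose that $z$ is free at $x_{0}$ and that $H_{z}$ contains a regular point $\pi_{0}$ of $\phi_{x_{0}}$.
Then there is a locally Lipschitz map $\Pi$ from an open subset of $\T$ to $H_{z}$ such that $\dot\xi=V(x_{0},\Pi(\xi))$ has an asymptotically stable periodic orbit.
\end{lemma}

\begin{proof}
Let $u(\pi)=V(x_{0},\pi)/\norm{V(x_{0},\pi)}$ for $\pi\in H_{z}$, and put $v_{0}=u(\pi_{0})$ and $P=D\phi_{x_{0}}(\pi_{0})^{-1}$.
The map $u$ is locally Lipschitz, and $\pi_{0}+Pw$ is within $O(\norm{w}^{2})$ of $\Sph$.
Hence
\begin{equation}
\label{eq:regular}
u(\pi_{0}+Pw)=v_{0}+w+o(\norm{w})\qquad\text{for }w\in\T,\ w\perp v_{0}.
\end{equation}
Call a curve $\xi$ in $\T$, parametrized by arclength on a compact interval, \emph{admissible} if $\xi'(s)=u(\pi(s))$ for a Lipschitz \emph{control} $\pi(s)\in H_{z}$ that equals $\pi_{0}$ near both ends.
Admissibility is preserved by translation, positive dilation and concatenation.

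\para{Step 1: simple arcs}
Given $\pi_{1}\in H_{z}$, we construct a simple admissible arc whose displacement has direction arbitrarily close to $u(\pi_{1})$.
Let $a(t)$ equal $\pi_{0}$ for $t\le0$ and $(1-t)\pi_{0}+t\pi_{1}$ for $0\le t\le1$.
Let $L$ be a Lipschitz constant of $u\circ a$.
For $k>L$, set
\[
\zeta(t)=\int_{-\infty}^{t}ke^{ks}u(a(s))\,ds,
\qquad\text{so that}\qquad
\norm{e^{-kt}\zeta(t)-u(a(t))}\le L/k<1.
\]
Then $\ip{\zeta}{\zeta'}>0$, so $\norm{\zeta}$ is strictly increasing.
Follow $\zeta$ from $0$ to $E=\zeta(1)$, and then follow $2E-\zeta(t)$ as $t$ decreases from $1$ to $-\infty$.
The resulting arc is admissible.
It is simple because, apart from $E$, its first half lies inside the sphere of radius $\norm{E}$ and its second half lies outside.
Its displacement is $2E$, whose direction tends to $u(\pi_{1})$ as $k\to\infty$.

\para{Step 2: a closed curve}
Since $z$ is free, Step 1 gives simple admissible arcs $A_{1},\dots,A_{r}$ whose displacements $D_{j}$ have $0$ in the interior of their convex hull.
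Thus the $D_{j}$ span $\T$, and $\sum_{j}a_{j}D_{j}=0$ for some $a_{j}>0$.

By \eqref{eq:regular}, the values of $u$ on any neighborhood of $\pi_{0}$ span $\T$.
Using a piecewise linear control close to $\pi_{0}$, we obtain an admissible curve $C$ with $\ip{\xi'}{v_{0}}>0$ throughout that contains $m$ straight pieces with independent directions.
For small $\eps>0$, we can adjust the $a_{j}$ by $O(\eps)$ so that the concatenation
\[
a_{1}A_{1},\ \eps C,\ a_{2}A_{2},\ \eps C,\ \dots,\ a_{r}A_{r},\ \eps C
\]
is closed.
We call the copies of $\eps C$ \emph{connectors}.
A \emph{block} is an arc $a_{j}A_{j}$ together with its two adjacent connectors.

For small $\eps$, every block is simple.
Indeed, a ball of fixed radius around the initial point of $a_{j}A_{j}$ meets this arc only in a segment leaving in the direction $v_{0}$.
The preceding connector lies in this ball, and $\ip{\xi}{v_{0}}$ increases strictly along it.
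The same holds at the other end, and the two endpoints are distinct.
This argument remains valid if the lengths of the straight pieces of the connectors are changed slightly.

\para{Step 3: removing self-intersections}
By changing these lengths, we can add any small vector $c_{j}\in\T$ to the displacement of the $j$-th connector.
The curve stays closed if $\sum_{j}c_{j}=0$.
Parametrize all these curves by one circle, using the arclength of the unperturbed curve.

Suppose that two parameters $t\neq t'$ give the same point.
A subarc that contains no entire connector lies in a block.
So each of the two subarcs between $t$ and $t'$ contains an entire connector, say the $i$-th and the $j$-th respectively.
Fix $c_{l}$ for $l\neq i,j$, so that $c_{i}$ determines $c_{j}$.
The displacement along the first subarc is $c_{i}+g(t,t')$, where $g$ is Lipschitz and does not depend on $c_{i}$.
Hence $-c_{i}$ lies in the image of $g$, which is a null set because $m\ge3$.
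By Fubini's theorem and a union over the pairs $(i,j)$, almost every small choice of $(c_{j})$ with zero sum gives a simple closed curve $\Gamma$.

\para{Step 4: making the curve attract}
Since $\Gamma$ is simple, regular and $C^{1}$, its control is a Lipschitz function of the position on $\Gamma$.
Choose a point $\xi_{0}$ inside a straight piece with control $\pi_{0}$.
Take a cylinder
\[
Z=\{\xi_{0}+sv_{0}+w:\ \lvert s\rvert\le2s_{0},\ w\perp v_{0},\ \norm{w}\le s_{0}\}
\]
at positive distance from the part of $\Gamma$ outside this piece.
Define $\Pi$ as the control on $\Gamma$ and as $\pi_{0}$ on $Z$, and extend it to a Lipschitz map on $\T$.
Near $\Gamma$ it takes values in $H_{z}$, and $\Gamma$ is a periodic orbit of $V(x_{0},\Pi(\cdot))$.
By Gronwall's inequality, an orbit that leaves the section $s=s_{0}$ with a small offset $w$ follows $\Gamma$ and reaches the section $s=-s_{0}$ with an offset of norm at most $\Lambda\norm{w}$, for some constant $\Lambda$.

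Let $\chi\ge0$ be smooth, supported in $(-s_{0},s_{0})$, and of integral $1$.
Choose $\kappa>0$ with $\Lambda e^{-\kappa/2}\le1/2$.
On $Z$, replace $\Pi$ by $\pi_{0}-\kappa\chi(s)Pw$, and then restrict $\Pi$ to a thin neighborhood of $\Gamma$.
This changes neither $\Gamma$ nor the passage from $s=s_{0}$ to $s=-s_{0}$.
By \eqref{eq:regular}, orbits in $Z$ with a small enough offset satisfy
\[
\frac{d}{ds}\norm{w}^{2}\le-\kappa\chi(s)\norm{w}^{2}.
\]
Each turn therefore multiplies a small offset by at most $\Lambda e^{-\kappa/2}\le1/2$, so $\Gamma$ is asymptotically stable.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABB04}
F.~Alvarez, J.~Bolte, and O.~Brahic.
Hessian Riemannian gradient flows in convex programming.
\emph{SIAM Journal on Control and Optimization}, 43:477--501, 2004.

\bibitem{APPS26}
I.~Anagnostides, I.~Panageas, N.~Patris, and T.~Sandholm.
Follow the regularized leader does not converge in constrained optimization.
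arXiv:2610.35004, 2026.

\bibitem{Art57}
E.~Artin.
\emph{Geometric Algebra}.
Interscience, 1957.

\bibitem{AC84}
J.-P.~Aubin and A.~Cellina.
\emph{Differential Inclusions}.
Springer, 1984.

\bibitem{Car09}
C.~Carath\'eodory.
Untersuchungen \"uber die Grundlagen der Thermodynamik.
\emph{Mathematische Annalen}, 67:355--386, 1909.

\bibitem{Cer02}
D.~Cerveau.
Pinceaux lin\'eaires de feuilletages sur $\mathbb{CP}(3)$ et conjecture de Brunella.
\emph{Publicacions Matem\`atiques}, 46:441--451, 2002.

\bibitem{Fen29}
W.~Fenchel.
\"Uber Kr\"ummung und Windung geschlossener Raumkurven.
\emph{Mathematische Annalen}, 101:238--252, 1929.

\bibitem{GH95}
A.~Gaunersdorfer and J.~Hofbauer.
Fictitious play, Shapley polygons, and the replicator equation.
\emph{Games and Economic Behavior}, 11:279--303, 1995.

\bibitem{Gro86}
M.~Gromov.
\emph{Partial Differential Relations}.
Springer, 1986.

\bibitem{HLMS21}
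S.~Hadikhanloo, R.~Laraki, P.~Mertikopoulos, and S.~Sorin.
Learning in nonatomic games, Part I: Finite action spaces and population games.
arXiv:2107.01595, 2021.

\bibitem{HMC03}
S.~Hart and A.~Mas-Colell.
Uncoupled dynamics do not lead to Nash equilibrium.
\emph{American Economic Review}, 93:1830--1836, 2003.

\bibitem{Hof00}
J.~Hofbauer.
From Nash and Brown to Maynard Smith: Equilibria, dynamics and ESS.
\emph{Selection}, 1:81--88, 2000.

\bibitem{HS09}
J.~Hofbauer and W.~H.~Sandholm.
Stable games and their dynamics.
\emph{Journal of Economic Theory}, 144:1665--1693, 2009.

\bibitem{HSS79}
J.~Hofbauer, P.~Schuster, and K.~Sigmund.
A note on evolutionary stable strategies and game dynamics.
\emph{Journal of Theoretical Biology}, 81:609--612, 1979.

\bibitem{KZ84}
M.~A.~Krasnosel'ski\u{\i} and P.~P.~Zabre\u{\i}ko.
\emph{Geometrical Methods of Nonlinear Analysis}.
Springer, 1984.

\bibitem{MS18}
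P.~Mertikopoulos and W.~H.~Sandholm.
Riemannian game dynamics.
\emph{Journal of Economic Theory}, 177:315--364, 2018.

\bibitem{MZ19}
P.~Mertikopoulos and Z.~Zhou.
Learning in games with continuous action sets and unknown payoff functions.
\emph{Mathematical Programming}, 173:465--507, 2019.

\bibitem{Pog79}
A.~V.~Pogorelov.
\emph{Hilbert's Fourth Problem}.
Winston \& Sons, 1979.

\bibitem{San10}
W.~H.~Sandholm.
Local stability under evolutionary game dynamics.
\emph{Theoretical Economics}, 5:27--50, 2010.

\bibitem{Vio08}
Y.~Viossat.
Evolutionary dynamics may eliminate all strategies used in correlated equilibrium.
\emph{Mathematical Social Sciences}, 56:27--43, 2008.

\end{thebibliography}

\end{document}
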